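# Inverse covariance matrices of discrete graphical models: Graph structure without triangulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loh and Wainwright showed that the inverse covariance matrix of suitable indicator statistics of a discrete graphical model has the zero pattern of a triangulation of the graph. Their statistics must be tailored to the graph, and their number is exponential in its treewidth. We show that the triangulation becomes unnecessary once each indicator is replaced by its Wick product, which amounts to using cumulants in place of moments. For every graph of maximum degree $d$, the Wick products of order at most $d+1$ have an inverse covariance matrix whose vertex block vanishes at all nonedges. For pairwise models it is nonzero at all edges, with no exceptional parameters, and for Ising models it gives the couplings in closed form. We prove that the order $d+1$ is optimal, characterize the centerings of binary indicators that make the vertex rows of the inverse local, and give an estimator that tolerates missing data.

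## 1. Introduction

The graph of a Gaussian Markov random field can be read from the zeros of its inverse covariance matrix. This fact underlies most methods for Gaussian graph selection, and it extends to Gaussian copulas after a transformation of each coordinate [14]. It fails for discrete variables, already on the four-cycle.

Loh and Wainwright [15] recovered part of it by enlarging the covariance matrix. If one includes the indicator statistics of all cliques of a triangulation, then the inverse has the zero pattern of that triangulation. For trees and other graphs with singleton separator sets, no enlargement is needed. For general graphs the result has three limitations. The zeros do not distinguish true edges from those added by triangulating. The number of statistics is exponential in the treewidth. Finally, choosing the statistics requires knowing the graph. For this reason, [15] handles unknown graphs with a different matrix for each vertex. The extension to mixed variables proposed in [7] also relies on a triangulation.

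Is there a single covariance matrix of low-order statistics, formed without knowledge of the graph, whose inverse displays the graph itself? We show that there is. We keep the indicator statistics and subtract from each a combination of lower-order indicators, with coefficients given by moments. After this change, the vertex block of the inverse is graph-structured whenever the family of statistics covers each closed neighborhood. Adding further statistics does not alter this block, so an upper bound on the degree is all the prior knowledge required. A refinement in terms of biconnected components has the singleton separator theorem of [15] as its first case.

Our tools have well-known continuous counterparts. The centered statistics are Wick products, also called Appell polynomials [2]. For smooth densities they are biorthogonal to higher-order score functions [1]. Projecting a score onto polynomials gives moment bounds on Fisher information [9], and the integration by parts involved is that of score matching [8]. The discrete scores used below are inverse probability weights, closely related to the estimating functions of interaction screening [17]. Other "generalized precision matrices" have been defined through derivatives or differences of the log density [16, 18]. They encode the graph, but they are computed from a model of the density. Our contribution is to obtain the graph of an arbitrary discrete model by inverting one matrix of low-order moments, and to determine which orders and centerings allow this.

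Section 2 fixes notation and gives an example. Section 3 states the population-level results and proves the main one. Section 4 treats estimation, and Section 5 lists open questions. The remaining proofs are in the Appendix.

## 2. Background and problem setup

### 2.1. Discrete graphical models

Let $G=(V,E)$ be a graph on $p$ vertices with maximum degree $d$. For $A\subseteq V$, let $N[A]$ consist of $A$ and all its neighbors, and write $N[s]=N[\{s\}]$.

Throughout, $X$ has a strictly positive law $q$ on $\{0,\dots,m-1\}^V$ and is Markov with respect to $G$. By the Hammersley–Clifford theorem [13], this is equivalent to $q$ being a product of functions of cliques. In particular, $q(x_A\mid x_{V\setminus A})$ depends only on $x_{N[A]}$.

The model is *pairwise* if

$$q(x)\propto\exp\Big\{\sum_{s}\theta_s(x_s)+\sum_{(s,t)\in E}\theta_{st}(x_s,x_t)\Big\}.$$

For a table $g$, define the contrasts

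$$g[i,i';j,j']=g(i,j)+g(i',j')-g(i,j')-g(i',j).$$

The strength $\Delta_{st}$ of an edge is the largest contrast of $\theta_{st}$. It is zero exactly when $\theta_{st}$ can be absorbed into the vertex terms. The *Ising model* is the case $m=2$, written with scalar parameters as

$$q(x)\propto\exp\Big\{\sum_s\theta_sx_s+\sum_{(s,t)\in E}\theta_{st}x_sx_t\Big\}.$$

We put $\theta_{st}=0$ for nonedges.

### 2.2. Indicators and Wick products

A *label* $\alpha=\{(s,j_s):s\in A\}$ assigns a nonzero value to each vertex of a set $A$, called its support. Put

$$I_\alpha(x)=\prod_{s\in A}\mathbf 1\{x_s=j_s\},\qquad \mu_\alpha=\mathbb E I_\alpha(X),$$

with $I_\varnothing=1$. The indicators with support contained in $U$ form a basis for the functions of $x_U$.

The *Wick products* $W_\alpha$ are defined recursively by

$$I_\alpha=\sum_{\beta\subseteq\alpha}\mu_{\alpha\setminus\beta}\,W_\beta. \tag{2.1}$$

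For binary variables we identify labels with their supports, and the first cases are

$$W_\varnothing=1,\qquad W_s=x_s-\mu_s,\qquad W_{st}=(x_s-\mu_s)(x_t-\mu_t)-\operatorname{cov}(X_s,X_t).$$

Just as $I_\alpha-\mu_\alpha$ is the influence function of a moment, $W_\alpha$ is the influence function of the corresponding joint cumulant. The proofs do not use this interpretation.

Call a family $\mathcal S$ of nonempty subsets of $V$ *hierarchical* if it contains all singletons and all nonempty subsets of its members. Let

$$\Gamma=\big[\operatorname{cov}\big(W_\alpha(X):\operatorname{supp}\alpha\in\mathcal S\big)\big]^{-1}.$$

The inverse exists because (2.1) is unitriangular and $q>0$. We write $\Gamma(A,B)$ for the block indexed by labels with supports $A$ and $B$.

The *vertex block* is the submatrix indexed by singletons. It is *graph-structured* if $\Gamma(\{s\},\{t\})=0$ for all distinct nonadjacent $s,t$. Its inverse is the covariance matrix of the vertex indicators after the higher-order Wick products have been regressed out.

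The matrix studied in [15] is the inverse covariance matrix $\Gamma^{\rm raw}$ of the indicators themselves. By (2.1),

$$\Gamma_{\alpha\beta}=\sum_{\alpha'\supseteq\alpha,\ \beta'\supseteq\beta}\mu_{\alpha'\setminus\alpha}\,\Gamma^{\rm raw}_{\alpha'\beta'}\,\mu_{\beta'\setminus\beta}, \tag{2.2}$$

where the sum is over labels with support in $\mathcal S$. Each of our results on $\Gamma$ is therefore also a statement about weighted sums of entries of $\Gamma^{\rm raw}$.

### 2.3. The four-cycle

**Example 1.** Take the Ising model on the four-cycle with $\theta_s=0.1$ and $\theta_{st}=2$, as in [15]. The ordinary inverse covariance matrix has first row $(51.37,-5.37,-0.17,-5.37)$. Adding the statistic $X_1X_3$ creates a zero at the nonedge $(2,4)$, but not at the nonedge $(1,3)$.

Now let $\mathcal S$ consist of all $14$ sets of size at most three. In the vertex block of $\Gamma^{\rm raw}$, all off-diagonal entries have the same value, about $2215$, so edges and nonedges look alike. The vertex block of $\Gamma$ is

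$$\begin{pmatrix}60.28&-1.06&0&-1.06\\-1.06&60.28&-1.06&0\\0&-1.06&60.28&-1.06\\-1.06&0&-1.06&60.28\end{pmatrix},$$

where the zeros are exact.

## 3. Wick covariance matrices and graph structure

### 3.1. Neighborhoods and block structure

Our main result shows that Example 1 is typical of all graphs.

**Theorem 1 (Graph structure without triangulation).** *Let $\mathcal S$ be any hierarchical family.*

(a) *If $N[A]\in\mathcal S$ and $B\in\mathcal S$, then $\Gamma(A,B)$ does not change when $\mathcal S$ is enlarged. It is zero unless $B\subseteq N[A]$ and $A\subseteq N[B]$.*

(b) *If $N[s]\in\mathcal S$ and $t\ne s$, then $X_s$ and $X_t$ are conditionally independent given all other variables if and only if $\Gamma(\{s\},B)=0$ for every $B\in\mathcal S$ containing $t$.*

(c) *If the model is pairwise, $N[s]\in\mathcal S$ and $(s,t)\in E$, then some entry of $\Gamma(\{s\},\{t\})$ has absolute value at least $\frac14\Delta_{st}e^{-\Delta_{st}}$.*

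By part (a), all families that contain the closed neighborhoods give the same vertex block. We denote it by $\Theta$. It is graph-structured, and it can be computed from fewer than $p\,m^{d+1}$ statistics. For binary variables on an $L\times L$ grid, $31L^2$ statistics suffice, whereas the cliques of any triangulation carry more than $2^L$.

Parts (b) and (c) hold for all parameter values. The bound in (c) depends on the one edge alone, and not on $p$, the degrees or the other potentials. For Ising models the entry can be computed exactly.

**Corollary 1 (Exact inversion).** *In any Ising model, for $s\neq t$ and $P=\mathbb P(X_s=X_t)$,*

$$\Theta_{st}=P\,(e^{-\theta_{st}}-1)-(1-P)\,(e^{\theta_{st}}-1). \tag{3.1}$$

*Hence $\Theta_{st}$ has the sign of $-\theta_{st}$, and $|\Theta_{st}|\ge1-e^{-|\theta_{st}|}$. Moreover, $e^{\theta_{st}}$ is the unique positive root of*

$$(1-P)z^2+(\Theta_{st}+2P-1)z-P=0.$$

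Mean-field inversion approximates $\theta_{st}$ by the negative of an entry of the ordinary inverse covariance matrix [11]. Corollary 1 is an exact version, valid on every graph and at every temperature.

### 3.2. Statistics of bounded order

When the graph is unknown, the natural family consists of all sets of size at most $k$. Let $\Theta^{(k)}$ be the resulting vertex block, so that $\Theta^{(1)}$ is the ordinary inverse covariance matrix of the vertex indicators. A *biconnected component* is a maximal connected subgraph with no cut vertex, and bridges count as components.

**Theorem 2 (The required order).**

(a) *We have $\Theta^{(1)}\preceq\Theta^{(2)}\preceq\cdots\preceq\Theta$, and $\Theta^{(k)}=\Theta$ for $k\ge d+1$.*

(b) *Suppose that in each biconnected component, the vertices with at least $k$ neighbors in that component are pairwise adjacent. Then $\Theta^{(k)}$ is graph-structured.*

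(c) *For each $k\ge2$, there is an Ising model on the complete bipartite graph $K_{2,k}$ for which $\Theta^{(k)}$ is not graph-structured.*

For $k=1$, the hypothesis of (b) says that every biconnected component is a clique. This is the singleton separator condition of [15, Corollary 2]. For $k=3$, part (b) covers all graphs whose biconnected components are cycles or cliques, whatever their degrees. Part (c) and Example 1 show that, for $d\ge2$, the least order that works for all graphs of maximum degree at most $d$ is exactly $d+1$.

Approximate zeros require no degree bound. For an Ising model, put

$$\gamma=\max_s\Big(|\theta_s|+\sum_t|\theta_{st}|\Big),\qquad \varepsilon_k=\frac{e^{\gamma}\gamma^k}{k!}.$$

**Corollary 2.** *In any Ising model, $\max_{s,t}|\Theta^{(k)}_{st}-\Theta_{st}|\le\varepsilon_k^2$.*

The convergence is thus faster than exponential in $k$ and uniform in $p$, with no assumption of correlation decay.

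### 3.3. Other centerings

Could a simpler centering do the same job? We answer this for binary variables.

A *centering rule* assigns a statistic $T_A$ to each finite nonempty set $A\subset\mathbb N$ and each strictly positive law of $X_A$. The statistic is $\prod_{v\in A}x_v$ plus a linear combination of products over proper subsets of $A$. The coefficients may depend on the law in any way.

Call the rule *local* if, for every binary graphical model, the inverse of $\operatorname{cov}(T_A:\varnothing\ne A\subseteq V)$ vanishes at $(\{s\},B)$ whenever $B\not\subseteq N[s]$. Write $D_sf=f|_{x_s=1}-f|_{x_s=0}$.

**Theorem 3 (Characterization of local centerings).** *A centering rule is local if and only if, for each $s$ and each law of $X_s$, there is a function $w:\{0,1\}\to\mathbb R$ with $\mathbb Ew(X_s)=1$ such that*

$$\mathbb E\big[w(X_s)\,D_sT_A(X)\big]=0 \tag{3.2}$$

*for all $A\supsetneq\{s\}$ and all strictly positive laws of $X_A$ with that marginal.*

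In words, each higher-order statistic must have weighted average slope zero in each of its variables. Wick products satisfy (3.2) with $w=1$. The statistics $\prod_{v\in A}x_v-\mu_A\sum_{v\in A}x_v/\mu_v$, for $|A|\ge2$, satisfy it with $w(x_s)=x_s/\mu_s$. They correspond to the dependence ratios of [5].

Raw products fail (3.2) already for independent variables. The centered products $\prod_{v\in A}(x_v-\mu_v)$ also fail it: take $X_s$ independent of two correlated variables.

**Remark.** The Gaussian theorem fits the same pattern. Let $X$ have density proportional to $e^{-H}$ on $\mathbb R^p$, where $H$ is a polynomial of degree $r$ with $H(x)\ge c\|x\|^2-C$ for some $c>0$. Define Wick polynomials by $\mathbb E[\partial^\beta W_\alpha]=\alpha!\,\mathbf 1\{\alpha=\beta\}$, and use all those of degree $1,\dots,k$, where $k\geq r-1$. Integration by parts gives $\mathbb E[f\,\partial_sH]=\mathbb E[\partial_sf]$. Since $\partial_sH$ has degree at most $k$, the proof of Lemma 2 below shows that the vertex block is $\mathbb E[\nabla^2H]$. This matrix is graph-structured, and the case $r=2$, $k=1$ is the classical result.

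### 3.4. Proof of Theorem 1

Define $D_{s;j}f=f|_{x_s=j}-f|_{x_s=0}$ and $D_\alpha=\prod_{(s,j)\in\alpha}D_{s;j}$. Then $D_\beta I_\alpha$ equals $I_{\alpha\setminus\beta}$ if $\beta\subseteq\alpha$, and is zero otherwise. Thus (2.1) says that

$$f=\sum_\beta\mathbb E[D_\beta f]\,W_\beta \tag{3.3}$$

for $f=I_\alpha$, and hence for every function $f$. Since the Wick products form a basis,

$$\mathbb E[D_\beta W_\alpha]=\mathbf 1\{\alpha=\beta\}. \tag{3.4}$$

In particular, $\mathbb EW_\alpha=0$ for $\alpha\ne\varnothing$.

For a nonempty label $\alpha$ with support $A$, define

$$\psi_\alpha(x)=\frac{\prod_{(s,j)\in\alpha}\big(\mathbf 1\{x_s=j\}-\mathbf 1\{x_s=0\}\big)}{q(x_A\mid x_{V\setminus A})}.$$

**Lemma 1.** *The function $\psi_\alpha$ depends only on $x_{N[A]}$, and $\mathbb E[\psi_\alpha f]=\mathbb E[D_\alpha f]$ for every $f$.*

*Proof.* The first claim is the Markov property. For the second, condition on $X_{V\setminus A}$. The conditional probability cancels the denominator, and the remaining signed sum over $x_A$ is $D_\alpha f$. ∎

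Let $\mathcal H$ be the span of $1$ and the Wick products with support in $\mathcal S$. Since $\mathcal S$ is hierarchical, $\mathcal H$ is also the span of all functions of $x_U$ with $U\in\mathcal S$. Let $\Pi$ be the orthogonal projection onto $\mathcal H$ in $L^2(q)$.

**Lemma 2.** *For labels with support in $\mathcal S$,*

$$\Pi\psi_\alpha=\sum_\beta\Gamma_{\alpha\beta}W_\beta,\qquad \Gamma_{\alpha\beta}=\mathbb E[D_\beta\Pi\psi_\alpha]=\mathbb E[(\Pi\psi_\alpha)(\Pi\psi_\beta)]. \tag{3.5}$$

*Proof.* Both sides of the first identity lie in $\mathcal H$ and have mean zero. Their inner products with any $W_{\beta}$ in the family equal $\mathbf 1\{\alpha=\beta\}$. For the left side this follows from Lemma 1 and (3.4), and for the right side from the definition of $\Gamma$. Hence the two sides agree. Applying $\mathbb ED_\beta$ and using (3.4) and Lemma 1 gives the remaining identities. ∎

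*Part (a).* If $N[A]\in\mathcal S$ and $\alpha$ has support $A$, then $\psi_\alpha\in\mathcal H$. Therefore

$$\Gamma_{\alpha\beta}=\mathbb E[\psi_\alpha\psi_\beta]=\mathbb E[D_\beta\psi_\alpha]=\mathbb E[D_\alpha\psi_\beta],$$

which does not involve $\mathcal S$. If $B$ contains a vertex outside $N[A]$, then $D_\beta\psi_\alpha=0$. If $A$ contains a vertex outside $N[B]$, then $D_\alpha\psi_\beta=0$.

*Part (b).* By (3.5), the rows of $\Gamma$ indexed by $s$ list the Wick coefficients of the functions $\psi_{s;j}$. By (3.3), a function is free of $x_t$ exactly when all its Wick coefficients involving $t$ vanish. Finally, the functions $\psi_{s;j}$ are all free of $x_t$ exactly when $q(x_s\mid x_{V\setminus s})$ is.

*Part (c).* By part (a), the $(i,j)$ entry of $\Gamma(\{s\},\{t\})$ is $\mathbb E[\psi_{s;i}\psi_{t;j}]=R[i,0;j,0]$, where

$$R(i,j)=\mathbb E\,\frac{\mathbf 1\{X_s=i,\ X_t=j\}}{q(X_s\mid X_{V\setminus s})\,q(X_t\mid X_{V\setminus t})}.$$

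Condition on the variables other than $X_s,X_t$, and let $\pi$ be the conditional law of this pair. The conditional expectation is

$$\frac{\big(\sum_b\pi_{ib}\big)\big(\sum_a\pi_{aj}\big)}{\pi_{ij}}=\sum_{a,b}\pi_{ab}\,\frac{\pi_{ib}\,\pi_{aj}}{\pi_{ij}\,\pi_{ab}}.$$

In a pairwise model the last ratio equals $\exp(-\theta_{st}[i,a;j,b])$, whatever the values of the other variables. Hence

$$R(i,j)=\mathbb E\exp\big(-\theta_{st}[i,X_s;j,X_t]\big). \tag{3.6}$$

Write $\Delta=\Delta_{st}$, and choose $i,i',j,j'$ with $\theta_{st}[i,i';j,j']=\Delta$. Fix a value $(a,b)$ of $(X_s,X_t)$ and put $\vartheta(u,v)=\theta_{st}[u,a;v,b]$, so that $\vartheta\le\Delta$. The two differences

$$\vartheta(i,j)-\vartheta(i,j')=\theta_{st}[i,a;j,j'],\qquad \vartheta(i',j')-\vartheta(i',j)=\theta_{st}[a,i';j,j']$$

sum to $\Delta$, and each is at most $\Delta$. Both are therefore nonnegative.

On $(-\infty,\Delta]$, the function $e^{-z}$ has slope at most $-e^{-\Delta}$. It follows that the table $e^{-\vartheta}$ has contrast at most $-\Delta e^{-\Delta}$ at $[i,i';j,j']$. Averaging over $(a,b)$ gives

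$$R[i,i';j,j']\le-\Delta e^{-\Delta}.$$

This contrast is a signed sum of at most four entries of $\Gamma(\{s\},\{t\})$, which proves (c). ∎

## 4. Consequences for graph selection

We now estimate $\Theta$ in an Ising model. The full matrix $\Gamma$ need not be sparse, so we solve only for its vertex rows. We use constrained $\ell_1$ minimization, as in [3] for precision matrices and [4] for representers of linear functionals.

The input consists of estimates $\hat\mu_A$ of the moments of order at most $2k$, with $\hat\mu_\varnothing=1$.

**Algorithm 1.**

1. For sets $A,B$ of size at most $k$, including the empty set, put $\hat M_{AB}=\hat\mu_{A\cup B}$ and $\hat b_s(A)=\hat\mu_{A\setminus s}\mathbf 1\{s\in A\}$.
2. For each $s$, let $\hat v_s$ minimize $\|v\|_1$ subject to $\|\hat Mv-\hat b_s\|_\infty\le\lambda$.
3. Return $\hat\Theta_{st}=\hat b_t^{\,T}\hat v_s$.

Step 2 is a linear program, whether or not $\hat M$ is positive semidefinite.

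**Proposition 1.** *Suppose that $|\hat\mu_A-\mu_A|\le\xi$ for all $|A|\le2k$, and that $\lambda\ge7e^\gamma\xi+\varepsilon_k$. Then the programs in Step 2 are feasible, and*

$$\max_{s,t}|\hat\Theta_{st}-\Theta_{st}|\le14e^\gamma\lambda.$$

*If $k\ge d+1$, then $\varepsilon_k$ may be replaced by zero.*

As in [15], suppose that each entry of $n$ independent observations is missing independently with known probability $\rho<1$. Let $z_1,\dots,z_n$ be the zero-filled observations, and set

$$\hat\mu_A=\frac{1}{n(1-\rho)^{|A|}}\sum_{i=1}^n\prod_{s\in A}z_{is}.$$

**Corollary 3.** *Suppose that $|\theta_{st}|\ge\theta_{\min}>0$ on all edges. Put $\tau=1-e^{-\theta_{\min}}$ and $\lambda=\tau e^{-\gamma}/30$. Choose $k$ so that $k\ge d+1$ or $\varepsilon_k\le\lambda/2$. There is a universal constant $C$ such that if*

$$n\ge C\,\frac{k\,e^{4\gamma}}{\tau^2(1-\rho)^{4k}}\log\frac p\delta,$$

*then, with probability at least $1-\delta$, the pairs $s\ne t$ with $|\hat\Theta_{st}|>\tau/2$ are exactly the edges.*

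An order $k=O(1+\gamma+\log(1/\tau))$ always suffices. Unlike the guarantee for general graphs in [15], this bound involves no eigenvalue or norm of a generalized covariance matrix.

The running time is $n\,p^{O(k)}$, and we claim no computational improvement. Faster methods are known for complete data [12, 17] and for missing data [6]. Moments of order $O(\gamma)$ have also been used for learning in [10], through a polynomial approximation of interaction screening. The purpose of Corollary 3 is to show that the matrix $\Theta$ is itself estimable from logarithmically many samples.

## 5. Discussion

The treewidth in the theorem of Loh and Wainwright reflects the use of moments as coordinates. With cumulants, every strictly positive discrete graphical model has a graph-structured vertex block, and the number of statistics needed is governed by the degree. For pairwise models, the support of this block is exactly the graph.

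Two questions remain. Theorem 2 gives the optimal order for each degree bound, but we do not know whether condition (b) is necessary for each individual graph. Also, Corollary 1 shows that $\Theta$ has nonpositive off-diagonal entries in every attractive Ising model. It would be useful to know when the lower-order matrices $\Theta^{(k)}$ share this sign pattern.

## Appendix: Remaining proofs

### A.1. Proof of Corollary 1

For an Ising model, $\theta_{st}[i,a;j,b]=\theta_{st}(i-a)(j-b)$. Given $(X_s,X_t)=(a,b)$, the exponential in (3.6) equals one except at $(i,j)=(1-a,1-b)$. Its contrast at $[1,0;1,0]$ is therefore $e^{-\theta_{st}}-1$ if $a=b$, and $1-e^{\theta_{st}}$ otherwise. This proves (3.1).

Both values have the sign of $-\theta_{st}$ and absolute value at least $1-e^{-|\theta_{st}|}$. Multiplying (3.1) by $z=e^{\theta_{st}}$ gives the quadratic equation, whose roots have a negative product. ∎

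### A.2. Proof of Theorem 2

Write $\mathcal H_k$ and $\Pi_k$ for the space and projection at order $k$.

*Part (a).* By (3.5), $\Theta^{(k)}$ is the Gram matrix of the functions $\Pi_k\psi_{s;j}$. The projections increase with $k$, and they fix every $\psi_{s;j}$ once $k\ge d+1$.

*Part (b).* Write $\mathbb E_U$ for conditional expectation given $X_U$. Call $U$ *admissible* if each connected component of $G-U$ has at most one neighbor in $U$. We first show that

$$\mathbb E_U\Pi_k=\Pi_k\mathbb E_U\qquad\text{for admissible }U. \tag{A.1}$$

Given $X_U$, the components of $G-U$ are independent, and the law of each depends on at most one variable in $U$. Thus $\mathbb E_UI_\alpha$ depends on no more variables than $I_\alpha$ does. So the self-adjoint operator $\mathbb E_U$ preserves $\mathcal H_k$, which implies (A.1).

Let $s,t$ be distinct and nonadjacent, and abbreviate $\psi=\psi_{s;i}$ and $\psi'=\psi_{t;j}$. We must show that $\mathbb E[(\Pi_k\psi)\psi']=0$. By Lemma 1, $\psi'$ is orthogonal to every function that is free of $x_t$.

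Suppose first that no biconnected component contains both vertices. Then they are separated by a set $C$ consisting of at most one other vertex. Let $U$ be the union of $C$ and the component of $s$ in $G-C$. This set is admissible, contains $N[s]$ and omits $t$. By (A.1), $\Pi_k\psi=\mathbb E_U\Pi_k\psi$ is free of $x_t$, as required.

Now suppose that $s$ and $t$ lie in a biconnected component with vertex set $B$. By hypothesis and symmetry, we may assume that $s$ has fewer than $k$ neighbors in $B$. The set $B$ is admissible. So is the union $U$ of $B$ and the components of $G-B$ attached to $s$.

Since $N[s]\subseteq U$, the function $\Pi_k\psi$ depends only on $x_U$. The function $\psi'$ depends only on $B$ and the components attached to $t$, so $\mathbb E_U\psi'=\mathbb E_B\psi'$. Using (A.1) for $B$, we obtain

$$\mathbb E[(\Pi_k\psi)\psi']=\mathbb E[(\Pi_k\psi)\,\mathbb E_B\psi']=\mathbb E[(\Pi_k\mathbb E_B\psi)\,\psi'].$$

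The function $\mathbb E_B\psi$ represents the functional $f\mapsto\mathbb E[D_{s;i}f]$ on functions of $x_B$. It is therefore the function $\psi_{s;i}$ of the marginal law of $X_B$. That law is Markov with respect to the subgraph induced on $B$, because summing out a component of $G-B$ produces a factor in at most one variable.

Hence $\mathbb E_B\psi$ depends only on $N[s]\cap B$, a set of at most $k$ vertices that omits $t$. It is fixed by $\Pi_k$ and orthogonal to $\psi'$.

*Part (c).* Let $V=\{s,t\}\cup U$ with $|U|=k$, so that $p=k+2$. Take

$$q(x)\propto e^{(x_s+x_t)h(x)},\qquad h(x)=\sum_{u\in U}x_u.$$

Put $\chi(x)=\prod_{v\in V}(2x_v-1)$. For any function $g$, the sum $\sum_x\chi(x)g(x)$ is the coefficient of $\prod_{v\in V}x_v$ in the multilinear expansion of $g$. Consequently, the $p+1$ linearly independent functions

$$\chi/q\qquad\text{and}\qquad x_v\chi/q\quad(v\in V)$$

are orthogonal to $\mathcal H_k$. Since $\mathcal H_k$ has codimension $p+1$, they form a basis of its orthogonal complement. Their Gram matrix $K$ is a positive multiple of the second moment matrix of $(1,X)$ under the law $q^-\propto1/q$.

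We have $\psi_s=x_s(2+e^h+e^{-h})-1-e^h$. This function is free of $x_t$, and its coefficient on $x_s\prod_{u\in U}x_u$ is

$$c=(e-1)^k+(e^{-1}-1)^k>0.$$

Its inner product with $x_t\chi/q$ is therefore $c$, and it is orthogonal to the other basis functions. The same holds with $s$ and $t$ exchanged. Since $\mathbb E[\psi_s\psi_t]=0$, we get

$$\Theta^{(k)}_{st}=-\mathbb E\big[(\psi_s-\Pi_k\psi_s)(\psi_t-\Pi_k\psi_t)\big]=-c^2(K^{-1})_{st}.$$

The entry $(K^{-1})_{st}$ vanishes exactly when, under $q^-$, the residuals of $X_s$ and $X_t$ after affine regression on $X_U$ are uncorrelated. Under $q^-$, these two variables are conditionally independent given $X_U$, with common conditional mean $1/(1+e^h)$. The covariance of their residuals is thus the squared distance from this mean to the affine functions of $X_U$. The distance is positive, because $1/2$, $1/(1+e)$ and $1/(1+e^2)$ are not in arithmetic progression. ∎

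### A.3. Proof of Corollary 2

Put $h_s=\theta_s+\sum_t\theta_{st}x_t$. Then $|h_s|\le\gamma$ and

$$\psi_s=x_s(1+e^{-h_s})-(1-x_s)(1+e^{h_s}). \tag{A.2}$$

Replace each exponential by its Taylor polynomial of degree $k-1$. The result is a function $f_s\in\mathcal H_k$ with $\|f_s-\psi_s\|_\infty\le\varepsilon_k$. Hence $\psi_s-\Pi_k\psi_s$ has $L^2(q)$ norm at most $\varepsilon_k$. By (3.5),

$$\Theta_{st}-\Theta^{(k)}_{st}=\mathbb E\big[(\psi_s-\Pi_k\psi_s)(\psi_t-\Pi_k\psi_t)\big],$$

and the Cauchy–Schwarz inequality completes the proof. ∎

### A.4. Proof of Theorem 3

For each $U\subseteq V$, the constant $1$ and the statistics $T_A$ with $\varnothing\neq A\subseteq U$ form a basis for the functions of $x_U$. Fix $s$, and let $\ell(f)$ be the coefficient of $T_{\{s\}}$ in the expansion of $f$. Then:

(i) $\ell(x_s)=1$, and $\ell(f)=0$ if $f$ is free of $x_s$.

(ii) If $f$ depends only on $x_U$, with $s\in U$, then $\ell(f)$ depends on $q$ only through the law of $X_U$.

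Let $\phi$ be the function with $\ell(f)=\mathbb E[\phi f]$ for all $f$. As in Lemma 2, row $s$ of the inverse covariance matrix lists the coefficients of $\phi$ on the statistics $T_B$. Locality therefore means that $\phi$ always depends only on $x_{N[s]}$. By checking on the basis, the conditions on $w$ in the theorem are equivalent to

$$\ell(f)=\mathbb E[w(X_s)D_sf]\qquad\text{for all }f. \tag{A.3}$$

*Sufficiency.* Suppose that (A.3) holds, and put $a=\mathbb E[w(X_s)\mid X_{V\setminus s}]$. By Lemma 1,

$$\ell(f)=\mathbb E[D_s(af)]=\mathbb E[a\psi_sf].$$

Thus $\phi=a\psi_s$, and both factors depend only on $x_{N[s]}$.

*Necessity.* Suppose that the rule is local. Since $f=f|_{x_s=0}+x_sD_sf$, property (i) gives, in every model,

$$\ell(f)=\mathbb E[a\,D_sf],\qquad a=\mathbb E[\phi X_s\mid X_{V\setminus s}]. \tag{A.4}$$

By locality, $a$ depends only on the neighbors of $s$.

Fix $q$ and a new vertex $u\notin V$. Consider the channel that flips a bit with probability $\epsilon$. For small $\epsilon>0$, applying its inverse to coordinate $s$ of $q$ gives a strictly positive law. Rename that coordinate $X_u$, and generate $X_s$ from $X_u$ through the channel. The resulting model on $V\cup\{u\}$ has marginal $q$ on $V$, and $u$ is the only neighbor of $s$.

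In this larger model, (A.4) holds with $a=a(x_u)$. The two values of $a$ are determined by $\ell(x_s)=\mathbb Ea$ and $\ell(x_sx_u)=\mathbb E[aX_u]$. By (ii), they depend only on $u$, $\epsilon$ and the law of $X_s$.

Since the channel is invertible, there is a unique $w_{u,\epsilon}$ with $\mathbb E[w_{u,\epsilon}(X_s)\mid X_u]=a(X_u)$. Given $X_u$, the variable $X_s$ is independent of $D_sf$. Hence, using (ii) again, (A.3) holds for $q$ with $w=w_{u,\epsilon}$.

It remains to remove the dependence on $u$ and $\epsilon$. Fix one vertex $t\neq s$ and one strictly positive law of $(X_s,X_t)$ with the given marginal for $X_s$ and nonzero covariance. For this law, the equations (A.3) with $f=x_s$ and $f=x_sx_t$ have a unique solution $w$. Thus $w_{u,\epsilon}=w$ for all $u\notin\{s,t\}$ and all small $\epsilon$. For any $q$ we may choose such $u$ and $\epsilon$, so this one function $w$ satisfies (A.3) for every $q$ with the given marginal. ∎

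### A.5. Proofs of Proposition 1 and Corollary 3

Let $f_s$ be as in Section A.3. If $k\ge d+1$, we may instead take $f_s=\psi_s$ and replace $\varepsilon_k$ by zero. Let $v_s$ be the vector of multilinear coefficients of $f_s$. The $\ell_1$ norm of coefficients is submultiplicative, so (A.2) gives

$$\|v_s\|_1\le3(1+e^\gamma)\le6e^\gamma.$$

Let $M$ and $b_s$ be the population versions of $\hat M$ and $\hat b_s$. By Lemma 1, $b_s(A)=\mathbb E[\psi_sI_A]$. Hence $\|Mv_s-b_s\|_\infty\le\varepsilon_k$, and

$$\|\hat Mv_s-\hat b_s\|_\infty\le\varepsilon_k+(6e^\gamma+1)\xi\le\lambda.$$

So $v_s$ is feasible, and $\|\hat v_s\|_1\le6e^\gamma$. Since $\hat M$ is symmetric,

$$|\hat b_t^{\,T}\hat v_s-v_t^T\hat b_s|\le|(\hat b_t-\hat Mv_t)^T\hat v_s|+|v_t^T(\hat M\hat v_s-\hat b_s)|\le12e^\gamma\lambda.$$

Also, $v_t^Tb_s=\mathbb E[D_sf_t]$ and $\Theta_{st}=\mathbb E[D_s\psi_t]$. Therefore

$$|v_t^T\hat b_s-\Theta_{st}|\le6e^\gamma\xi+2\varepsilon_k\le2\lambda.$$

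Adding the last two bounds proves Proposition 1.

In Corollary 3, each $\hat\mu_A$ is unbiased and is an average of independent variables in $[0,(1-\rho)^{-2k}]$. There are at most $p^{2k}$ nonempty sets of size at most $2k$. Hoeffding's inequality and a union bound show that, with probability at least $1-\delta$, all estimates have error at most

$$\xi=(1-\rho)^{-2k}\sqrt{\frac{\log(2p^{2k}/\delta)}{2n}}.$$

For $C$ large enough, $7e^\gamma\xi\le\lambda/2$. Proposition 1 then bounds the entrywise error by $14\tau/30<\tau/2$. By Corollary 1, $\Theta_{st}$ vanishes on nonedges and has absolute value at least $\tau$ on edges. ∎
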